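# BEYOND STATELESS USERS: A COMPOSITION THEOREM FOR SHUFFLED CONVERSATIONS WITH BOUNDED MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shuffling strengthens the privacy of locally privatized prompts, and a conversation of $R$ rounds is naturally accounted for by composing $R$ one-round guarantees. This argument breaks down when users remember their own replies, because a reply carries information about the noise that was meant to hide the other users. We prove a composition theorem that allows such memory. Suppose that $n$ users each keep an $S$-state summary of their earlier turns. For every fixed finite-output privatizer with pure local privacy, the whole conversation is then differentially private with $\epsilon=e^{O(S)}\sqrt{R/n}$, up to logarithmic factors, whenever this quantity is at most one. The summary rules may be arbitrary, and the provider may choose its reply rule adaptively. An attack shows that both the square root in $R$ and the exponential in $S$ are necessary for every nonconstant privatizer. A user with an $S$-state summary therefore provides as much cover as $e^{-\Theta(S)}$ fresh pseudo prompts. In particular, there is a threshold at $\log_2\log n\pm O(1)$ bits of memory. Below it, shuffling protects nearly $n$ rounds. Above it, a polylogarithmic number of rounds can expose a user.

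## 1 INTRODUCTION

A user of a black-box large language model (LLM) can protect a prompt by randomizing it before submission. Anonymous (2027) strengthens this protection with a shuffler, which mixes the privatized prompts of many users with pseudo prompts and routes each reply back to its owner. A batch of size $n$ reduces the privacy loss of one request to order $n^{-1/2}$.

LLMs, however, are used in conversations. Appendix D.1 of that work adds up the per-round Rényi bounds, which gives a loss of order $\sqrt{R/n}$ after $R$ rounds. It also observes that later requests will include earlier turns, and suggests local summaries to keep them short. These two proposals conflict. The composition argument is valid when prompts are determined by fixed records and the public transcript. A summary of a user's own replies is neither.

Accounting for summaries meets two obstacles. First, **the difference between neighboring datasets spreads.** Shuffling hides a changed report because another user could have sent it. That user would then have received a different reply, and would behave differently later. Hiding this second difference involves further users, so the number of affected users can grow exponentially. Second, **short memory does not imply forgetting.** One bit can be stored forever, so we cannot assume that a user's state mixes.

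We overcome both obstacles using only a bound on the number of states. Our contributions are as follows:

- **Composition with hidden user state.** For users with $S$-state summaries, we prove a privacy loss of $e^{O(S)}\sqrt{R/n}$ up to logarithms (Theorem 6.1). For constant $S$, this recovers the stateless rate for up to $n/\operatorname{polylog}n$ rounds.
- **A matching dependence on memory.** For every nonconstant privatizer, there are $S$-state summaries that force a loss of $e^{\Omega(S)}\sqrt{R/n}$ (Theorem 6.3). With $n_p$ pseudo prompts, the effective anonymity set has size $n_p+ne^{-\Theta(S)}$.
- **A threshold for summary length.** We determine, to within an additive constant number of bits, the summary length at which the number of protected rounds falls from nearly linear to at most polylogarithmic (Corollary 6.4).

## 2 RELATED WORK

### 2.1 Privacy Amplification by Shuffling

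One-round amplification is well understood through generic bounds (Erlingsson et al., 2019; Feldman et al., 2021; 2023) and mechanism-specific bounds (Balle et al., 2019; Su et al., 2026; Takagi & Liew, 2026). Rényi versions (Girgis et al., 2021; Feldman et al., 2023) extend to many rounds through adaptive composition (Mironov, 2017). In our terminology, these multi-round guarantees cover $S=1$. Anonymous (2027), the closest work to ours, and Liu et al. (2026) apply shuffling with dummy requests to LLM inference.

Wang et al. (2024) study shuffle protocols that return an individual output to each user. Beimel et al. (2020) allow stateful parties and ask what specially designed multi-round protocols can compute. We fix the privatizer and ask for a guarantee that holds for all user behavior with a given amount of memory. We know of no published amplification bound in terms of that amount.

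### 2.2 Feedback and Finite Memory

Our attack combines two classical ideas. Schalkwijk & Kailath (1966) use feedback to transmit successively magnified corrections of earlier noise. Hellman & Cover (1970) use a bounded counter to obtain an error that is exponentially small in the number of states.

In the privacy proof, Lemma 5.1 is a last-meeting argument for Doeblin's coupling. It is an analogue of the weight bounds for branching programs of Braverman et al. (2014) and Steinke et al. (2017). Lemma 5.3 is a standard moment calculation for mixtures, as in Ingster & Suslina (2003). The main new ingredients are the steering construction of Lemma 5.2 and the exact coupling built from it.

## 3 PRELIMINARIES

### 3.1 Differential Privacy

**Definition 3.1 (Differential Privacy).** A protocol is $(\epsilon,\delta)$-DP if the laws $\mathbb P_0,\mathbb P_1$ of the provider's view on any ordered pair of neighboring inputs satisfy
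$$\mathbb P_0(E)\le e^\epsilon\,\mathbb P_1(E)+\delta\qquad\text{for every event }E.$$

The provider's *advantage* is $\mathrm{Adv}=\sup_E|\mathbb P_0(E)-\mathbb P_1(E)|$. An $(\epsilon,\delta)$-DP protocol has $\mathrm{Adv}\le e^\epsilon-1+\delta$. Logarithms are natural unless a base is shown.

### 3.2 Prompt Privatization

A privatizer maps a prompt $x$ to a report with law $P_x$ on a finite set $\mathcal Y$, where $|\mathcal Y|\ge2$. We assume that
$$P_x(y)\ge\beta>0\qquad\text{for all }x,y.$$
Hence $\beta\le1/2$ and $|\mathcal Y|\le1/\beta$. Every finite-output privatizer with pure local DP has such a floor, once outputs that never occur are removed. For example, sampling $T$ tokens from a vocabulary $\mathcal V$ at temperature $\tau$, with logits clipped to an interval of length $B$, allows $\log(1/\beta)=T(B/\tau+\log|\mathcal V|)$.

We write $e_y\in\mathbb R^{\mathcal Y}$ for the indicator vector of $y$.

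## 4 PRIVATE CONVERSATION ARCHITECTURE

### 4.1 Threat Model and Privacy Goal

In each round $r\in[R]$, every user chooses a prompt and privatizes it with fresh randomness. The reports are shuffled, so the provider learns their histogram $H_r$. The reply to a report $y$ is an arbitrary function of $y$, the histograms $H_1,\dots,H_r$, and the provider's coins. Appendix D covers independently sampled replies.

A user's *policy* chooses its next prompt from its private record, its private coins, the earlier histograms, and its own earlier reports and replies. Two inputs are neighbors if they differ in the policy of one user, the *target*. We protect the provider's entire view, which consists of its coins and $(H_1,\dots,H_R)$.

### 4.2 Local Summaries

**Definition 4.1 (Summary).** A user keeps an *$S$-state summary* if its own earlier reports and replies influence its behavior only through a state $s_r\in[S]$. The state is updated after each round from the previous state and the new report and reply. Both the update and the choice of prompt may also depend on the round number, the user's record and coins, and all histograms released so far.

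Only information about the user's own reports and replies counts toward $S$. Its private record may be arbitrarily large. A summary of $b$ bits has $S=2^b$.

### 4.3 Pseudo Prompts

In every round the shuffler may add $n_p$ pseudo prompts, drawn independently from a fixed public distribution and passed through the same privatizer. Their replies are discarded. They therefore act as $n_p$ users with $S=1$.

## 5 MEMORY-AWARE SHUFFLING BOUND

We couple two neighboring executions so that their histograms agree exactly in every round. To do so, we alter the reports of a few random users in the second execution. Each alteration has later consequences, which must be cancelled as well.

### 5.1 Limitations of Existing Bounds

Given the same transcript, the other users' summaries have different conditional laws under two neighboring inputs. A one-round bound for datasets that differ in one prompt therefore does not apply to the next round. When users do not influence one another, one can treat each whole conversation as a single report. Its local budget grows linearly in $R$, so the generic bounds then cover only $O(\log n)$ rounds.

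### 5.2 Lifetime of an Alteration

Once the histograms and all coins other than the privatizer's are fixed, a user with a summary becomes a *chain*. A chain starts in a fixed state $s_1\in[S]$. In round $r$ it emits $y_r\sim p_r(\cdot\mid s_r)$, where $p_r\ge\beta$, and moves to $s_{r+1}=u_r(s_r,y_r)$. Let $\mu_r$ be the law of $s_r$, and put
$$J=12S,\qquad\theta=\beta^{J},\qquad\Lambda=\Big\lceil\frac{2}{\beta\theta}\Big\rceil.$$
Then $2\beta^{-13}\le\Lambda\le\beta^{-15S}$. A state $s$ is *common* in round $r$ if $\mu_r(s)\ge\theta$.

Fix a path $\omega=(s_r,y_r)_{r\le R}$ of the chain. A *shadow* launched in round $r$ with report $y$ starts at $s_r$, emits $y$, and uses the same update maps as the chain. In each later round $t$, it copies $y_t$ if its state equals $s_t$. Otherwise it draws a fresh report from $p_t$ at its own state. A shadow that meets $\omega$ stays with it.

For $r\le t$, define $w_r^t(\omega)=0$ if $s_r$ is not common. If $s_r$ is common, let $w_r^t(\omega)=1$ when $r=t$, and otherwise let
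$$w_r^t(\omega)=\max_y\Pr[\text{the shadow launched at }r\text{ with }y\text{ is not in state }s_t\text{ in round }t].$$

**Lemma 5.1 (Total Lifetime).** *For every chain, path $\omega$, and round $t$, we have $\sum_{r\le t}w_r^t(\omega)\le\Lambda$.*

Thus alterations made at a steady rate, at common states, leave a bounded expected number of affected users at any time. This is not yet enough. Since $\Lambda>1$, repairing their reports one by one could require more alterations than were originally made.

### 5.3 Steering a Finite-State User

The next lemma chooses alterations whose immediate and delayed effects add up to any prescribed sequence. Consider $n$ chains indexed by $i$. For $r\le t$, let $V_{i,r}^t(s,y)\in\mathbb R^{\mathcal Y}$ be the law of the round-$t$ report of chain $i$ when it is continued from state $s$ and report $y$ in round $r$. In particular, $V_{i,t}^t(s,y)=e_y$.

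**Lemma 5.2 (Steering).** *Let $d_1,\dots,d_R\in\mathbb R^{\mathcal Y}$ each have coordinate sum zero and $\ell_1$-norm at most one. There are numbers $g_{i,r}(s,y)\in[-2,2]$ such that:*

1. *$\sum_yg_{i,r}(s,y)=0$, and $g_{i,r}(s,\cdot)=0$ unless $s$ is common for chain $i$ in round $r$;*
2. *$g_{i,r}$ depends only on $d_1,\dots,d_r$, the emission laws through round $r$, and the update maps before round $r$;*
3. *for every $t$,*
$$\frac1n\sum_{i=1}^n\sum_{r\le t}\sum_{s,y}g_{i,r}(s,y)\,V_{i,r}^t(s,y)=d_t.\tag{1}$$

The essential point is that the bound on $g$ does not depend on $R$. The proof runs controlled copies of each chain at $12S$ different probability scales. Each of the $S$ states can obstruct control at only a constant number of scales.

### 5.4 Privacy Cost of Random Alterations

**Lemma 5.3 (Random Alterations).** *Let $U\subseteq[n]$, and let $p$ be a product law on $\mathcal Y^U$ whose marginals are bounded below by $\beta$. Let $I$ be a list of $m$ independent uniform elements of $[n]$. For each $I$, let $p^I$ be the product of an arbitrary law on the coordinates in $U\cap I$ and the marginals of $p$ on the remaining coordinates. Then $\bar p=\mathbb E_I\,p^I$ satisfies, for every integer $\alpha\ge2$,*
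$$\mathbb E_p\big[(\bar p/p)^\alpha\big]\le\exp\Big(\frac{\alpha^2m^2}{2\beta^2n}\Big).$$

The three lemmas are proved in Appendix A.

## 6 THEORETICAL ANALYSIS

### 6.1 Privacy Guarantee

**Theorem 6.1 (Composition with Bounded Memory).** *Suppose that at least $n\ge2$ participants other than the target keep $S$-state summaries. The target and all remaining participants may have unlimited memory. Let $\delta\in(0,1)$, $\ell=\lceil\log(n/\delta)\rceil$, and*
$$\epsilon=\beta^{-180S}\sqrt{\frac{R\,\ell^3}{n}}.$$
*If $\epsilon\le1$, then the $R$-round conversation is $(\epsilon,\delta)$-DP.*

The proof is in Appendix B. Applying the theorem to the genuine users or to the pseudo prompts, whichever gives the better bound, yields the following.

**Corollary 6.2 (Privacy with Pseudo Prompts).** *Suppose there are $n$ non-target users with $S$-state summaries and $n_p$ pseudo prompts per round. With $\ell=\lceil\log((n+n_p)/\delta)\rceil$, the conversation is $(\epsilon,\delta)$-DP for*
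$$\epsilon=\sqrt{\frac{2R\,\ell^3}{\beta^{360}\,n_p+\beta^{360S}\,n}},$$
*provided that $\epsilon\le1$.*

### 6.2 Tightness Analysis

**Theorem 6.3 (Matching Attack).** *Fix a privatizer whose laws $P_x$ are not all equal. There are constants $c,C>0$, depending only on the privatizer, with the following property. Let $n,n_p\ge0$, $S\ge1$, and $R\ge CS^2$, and put*
$$A=1+n_p+ne^{-cS}.$$
*There is a policy with an $S$-state summary for the $n$ non-target users, and there are two fixed prompt sequences for the target, such that*
$$\mathrm{Adv}\ge c\min\Big\{1,\sqrt{R/A}\Big\}\qquad\text{and}\qquad\mathrm{Adv}\ge1-\frac{CA}{R}.$$

The proof is in Appendix C. All users in the attack run the privatizer honestly and communicate nothing outside the protocol. They need only one bit about each of their reports. This bit can be read from the reply of any fixed service whose reply distribution depends on the prompt, so the provider can be honest-but-curious.

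For $R\ge CS^2$, Corollary 6.2 and Theorem 6.3 identify the worst-case advantage, up to logarithmic factors, as
$$\min\Bigg\{1,\sqrt{\frac{R}{1+n_p+ne^{-\Theta(S)}}}\Bigg\}.$$

### 6.3 The Memory Threshold

**Corollary 6.4 (Threshold for Summary Length).** *Fix a nonconstant privatizer and $\eta\in(0,1)$. There is a constant $C$ such that the following holds for all large $n$. Suppose that the $n$ non-target users keep $b$-bit summaries and that there are no pseudo prompts.*

1. *If $b\le\log_2\log n-C$, every conversation of at most $n^{1-\eta}$ rounds is $(n^{-\eta/4},n^{-10})$-DP.*
2. *If $b\ge\log_2\log n+C$, some conversation of $O(\log^2n)$ rounds gives the provider advantage $1-o(1)$.*

*Proof.* In the first case, a large $C$ ensures that $\beta^{-180S}\le n^{\eta/8}$, and Theorem 6.1 applies. In the second case, apply Theorem 6.3 using only $\lceil c^{-1}\log n\rceil$ of the available states, so that $A\le2$. □

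Summing the one-round Rényi bounds of Anonymous (2027) would give $\mathrm{Adv}=O(\sqrt{R/n})$ regardless of memory. That calculation is correct for $S=1$. The second part of the corollary shows that it cannot be extended to prompts that depend on earlier replies.

## 7 CONCLUSION

Square-root composition for shuffled reports survives hidden user state, at a cost exponential in the number of states. This cost is unavoidable. Cross-user anonymity therefore protects long conversations in the worst case only when some participants retain very little about their own replies. Fresh pseudo prompts retain nothing, so in long conversations they provide protection that genuine users with long summaries cannot guarantee.

## A TECHNICAL DETAILS

### A.1 Proof of Lemma 5.1

Run an independent copy of the chain, with states $\sigma_1,\sigma_2,\dots$. For $r<t$, let $E_r$ be the event that $\sigma_r=s_r$ and $\sigma_v\ne s_v$ for all $r<v\le t$. These events are disjoint.

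The copy is at $s_r$ in round $r$ with probability $\mu_r(s_r)$. It then emits any given $y$ with probability at least $\beta$. From that point until it meets $\omega$, it has the law of the shadow launched with $y$. Hence $\Pr(E_r)\ge\theta\beta\,w_r^t(\omega)$. Summing over $r<t$ and adding $w_t^t\le1$ gives
$$\sum_{r\le t}w_r^t(\omega)\le\frac1{\beta\theta}+1\le\Lambda.\qquad\square$$

### A.2 Proof of Lemma 5.2

**Pilots.** For each chain $i$, level $j\in[J]$, and sign $\pm$, define a controlled copy of the chain, called a *pilot*. The pilot is *steered* in round $r$ if its state $s$ satisfies $\mu_{i,r}(s)\ge\beta^{j-1}$. It then emits from a law $q_r^\pm$, chosen below and shared by all $i$ and $j$. Otherwise it emits from $p_{i,r}(\cdot\mid s)$. Steering occurs only at common states.

Let $\nu^\pm_{i,j,r}$ be the law of the pilot's state. For any choice of the laws $q_r^\pm$,
$$\nu^\pm_{i,j,r}\le\beta^{-j}\mu_{i,r}.\tag{2}$$
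This holds for $r=1$. For the induction step, it suffices to show that the pilot is in state $s$ and emits $y$ with probability at most $\beta^{-j}\mu_{i,r}(s)p_{i,r}(y\mid s)$. At an unsteered state this follows from (2). At a steered state the proposed bound is at least $\beta^{-j}\beta^{j-1}\beta=1$.

**Most pilots are steered.** Fix $i$, $r$, $s$, and a sign. The levels at which $s$ is unsteered form an initial segment $\{1,\dots,j^*\}$, possibly empty. For $j<j^*$, inequality (2) gives $\nu^\pm_{i,j,r}(s)\le\beta^{j^*-1-j}$. For $j=j^*$ we use the bound $1$. Therefore
$$\sum_{j\le j^*}\nu^\pm_{i,j,r}(s)\le1+\frac1{1-\beta}\le3.$$
Summing over $s$ shows that a pilot with a uniformly random level is unsteered with probability at most $3S/J=1/4$.

**Choice of $q_r^\pm$.** Choose $i$ and $j$ uniformly. Let $z^\pm(y)$ be the probability that the pilot of sign $\pm$ is unsteered and emits $y$ in round $r$. These vectors do not depend on $q_r^\pm$, and their masses $\xi^\pm$ are at most $1/4$.

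Write $d_r=d^+-d^-$ in positive and negative parts, each of mass $\|d_r\|_1/2\le1/2$. Fix $y_0\in\mathcal Y$ and put $\kappa=1-\xi^+-\xi^--\|d_r\|_1/2\ge0$. Define probability vectors by
$$(1-\xi^\pm)\,q_r^\pm=d^\pm+z^\mp+\kappa\,e_{y_0}.$$
The average report law of the pilots of sign $\pm$ is then $d^\pm+z^++z^-+\kappa e_{y_0}$. The two averages differ by exactly $d_r$.

**Telescoping.** Set $g=g^+-g^-$, where
$$g^\pm_{i,r}(s,y)=\frac1J\sum_{j:\ \mu_{i,r}(s)\ge\beta^{j-1}}\nu^\pm_{i,j,r}(s)\,\big(q_r^\pm(y)-p_{i,r}(y\mid s)\big).$$
Properties 1 and 2, and the bound $|g|\le2$, follow from the construction.

For property 3, fix $i$ and a sign, and choose the level uniformly. Consider the process that follows the pilot rule through round $r$ and the original chain afterwards. Increasing the cutoff from $r-1$ to $r$ changes its round-$t$ report law by $\sum_{s,y}g^\pm_{i,r}(s,y)V^t_{i,r}(s,y)$. The sum of these changes over $r\le t$ is the pilot's report law minus the chain's. Subtracting the two signs and averaging over $i$ gives (1). □

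### A.3 Proof of Lemma 5.3

Let $L_I=p^I/p$, which depends only on the coordinates in $U\cap I$. For independent lists $I_1,\dots,I_\alpha$,
$$\mathbb E_p\big[(\bar p/p)^\alpha\big]=\mathbb E_{I_1,\dots,I_\alpha}\,\mathbb E_p\prod_{a=1}^\alpha L_{I_a}.$$
Let $K$ be $\alpha m$ minus the number of distinct indices in the lists. Integrate out every coordinate that belongs to only one list. Each $L_{I_a}$ becomes a marginal density on the coordinates that $I_a$ shares with other lists. A marginal density on $k$ coordinates is at most $\beta^{-k}$.

An index that belongs to $h\ge2$ lists contributes $h\le2(h-1)$ factors of $\beta^{-1}$. So the inner expectation is at most $\beta^{-2K}$.

Now reveal the $\alpha m$ indices in order. The $k$-th repeats an earlier index with conditional probability at most $(k-1)/n$. Thus
$$\mathbb E\beta^{-2K}\le\prod_{k=1}^{\alpha m}\Big(1+\frac{k-1}{\beta^2n}\Big)\le\exp\Big(\frac{\alpha^2m^2}{2\beta^2n}\Big).\qquad\square$$

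## B PROOF OF THEOREM 6.1

Fix the coins of the provider and of all policies. It suffices to prove the DP inequality for each such choice and then average. Call the $n$ designated participants the *crowd*, and set
$$N=\Lambda^{10}\ell,\qquad N'=\Lambda^7\ell.$$
Since $\Lambda\le\beta^{-15S}$, the assumption $\epsilon\le1$ gives
$$n\ge\Lambda^{24}\ell^3R.\tag{3}$$

Besides the Hoeffding and Chernoff bounds, we use the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded by $2$ in absolute value, and has total conditional variance at most $v$, then its final value $M$ satisfies
$$\Pr[|M|\ge a]\le2\exp\Big(-\frac{a^2}{2v+4a/3}\Big).$$

### B.1 The Coupling

World 0 is an unmodified execution with the target's first policy. World 1 uses the target's second policy, and is built from world 0 and additional independent randomness.

A crowd member is *used* once a shadow has been launched on its world-0 path. From then on, its world-1 path is that shadow. No member is used twice. The *discrepancy* of a participant in a round is $e_{y^1}-e_{y^0}$, where $y^0$ and $y^1$ are its reports in the two worlds.

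Until a failure is declared, all earlier histograms agree, so each crowd member has the same chain in both worlds. Round $r$ proceeds as follows.

1. **Initial reports.** The target draws its world-1 report independently. Used members follow the shadow rule. Everyone else provisionally copies its world-0 report.

2. **Request.** Let $D_r$ be the total discrepancy of the target and of the members whose shadows were launched by earlier *repair* trials. If $\|D_r\|_1>N/\Lambda$, declare failure. Otherwise set $d_r=-\Lambda D_r/N$ and obtain $g_{i,r}$ from Lemma 5.2. By property 2, this requires only $d_1,\dots,d_r$ and the earlier histograms.

3. **Steering trials.** Repeat $N$ times: choose a uniform $i\in[n]$. If $i$ is unused and its state $s$ is common, launch a shadow with a fresh report drawn from
$$p_{i,r}(\cdot\mid s)+\frac{g_{i,r}(s,\cdot)}{\Lambda\,\mu_{i,r}(s)}.\tag{4}$$
This is a probability vector, because the added entries sum to zero and have absolute value at most $2/(\Lambda\theta)\le\beta$.

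4. **Repair trials.** Repeat $N'$ times: choose a uniform $i\in[n]$. If the two current histograms agree, do nothing. Otherwise let $y$ be the first symbol in surplus in world 1, and let $y'$ be the first symbol in deficit. If $i$ is unused, is in a common state, and has report $y$, launch a shadow with report $y'$. If the histograms still differ after the last trial, declare failure.

After a failure no more trials are made, and all later rounds of world 1 are run without modification, using fresh randomness.

Let $\widetilde{\mathbb P}$ be the resulting law of all world-1 reports. Let $\mathbb P_1$ be their law in an unmodified execution with the target's second policy.

### B.2 Privacy Cost of the Coupling

Condition on both worlds through round $r-1$, with no failure so far. Let $U$ be the set of unused crowd members. The round-$r$ world-1 reports of participants outside $U$ have their unmodified joint law. Condition also on the round-$r$ reports of these participants in both worlds.

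The provisional reports in $U$ are still independent, with their unmodified laws. The trials read and change only the reports at their $N+N'\le2N$ random indices. In particular, the difference between the two histograms does not depend on any other report in $U$. Lemma 5.3 therefore applies.

The $\alpha$-th moment of a likelihood ratio is convex in the numerator law. We may therefore remove the conditioning on everything except the world-1 past. Multiplying the resulting bounds over the rounds shows that $L=\widetilde{\mathbb P}/\mathbb P_1$ satisfies
$$\mathbb E_{\mathbb P_1}L^\alpha\le e^{\alpha^2\rho},\qquad\rho=\frac{2RN^2}{\beta^2n}\le1.$$

Take $\alpha=1+\lceil\sqrt{\ell/\rho}\,\rceil\le3\sqrt{\ell/\rho}$. Since $10\sqrt{\rho\ell}\le\Lambda^{11}\sqrt{R\ell^3/n}\le\epsilon$, Markov's inequality gives
$$\widetilde{\mathbb P}[L>e^\epsilon]\le e^{\alpha^2\rho-(\alpha-1)\epsilon}\le e^{-\ell}\le\delta/2.$$
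Hence, for every event $E$,
$$\widetilde{\mathbb P}(E)\le e^\epsilon\,\mathbb P_1(E)+\delta/2.\tag{5}$$
It remains to show that the coupling fails with probability at most $\delta/2$.

### B.3 Regularity of World 0

The world-0 histograms determine $n$ chains. Let $\omega_i$ be the world-0 path of member $i$, and let $w^t_{i,r}$ be the corresponding weights from Lemma 5.1. Call a sequence $d=(d_r)_{r\le R}$ *admissible* if it satisfies the hypotheses of Lemma 5.2 and each $Nd_r/\Lambda$ is an integer vector.

For admissible $d$, let $x^t_{i,r}(d)\in\mathbb R^{\mathcal Y}$ be the expected round-$t$ discrepancy, given $\omega_i$, of a shadow launched in round $r$ according to (4). Set it to zero if the state of member $i$ is not common in round $r$. Each coordinate of $x^t_{i,r}(d)$ is at most $w^t_{i,r}$ in absolute value. So Lemma 5.1 gives
$$\sum_{r\le t}\|x^t_{i,r}(d)\|_\infty\le\Lambda.\tag{6}$$

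We call world 0 *regular* if the following two conditions hold.

**(a)** For every $t$ and every admissible $d$,
$$\Big\|\frac1n\sum_i\sum_{r\le t}x^t_{i,r}(d)-\frac{d_t}{\Lambda}\Big\|_\infty\le\frac1N.$$

**(b)** For every $t$ and $y$, at least $\beta n/3$ crowd members are in a common state and report $y$ in round $t$.

We claim that world 0 is regular except with probability $e^{-\Lambda\ell}$.

**Independent chains.** First suppose that the chains are fixed in advance and run independently. After averaging over $\omega_i$, a shadow is an ordinary continuation of chain $i$ from its launch state and report. By (4),
$$\mathbb E\,x^t_{i,r}(d)=\frac1\Lambda\sum_{s,y}g_{i,r}(s,y)V^t_{i,r}(s,y).$$
By (1), the vector inside the norm in (a) has mean zero. By (6), Hoeffding's inequality, and (3), condition (a) fails for a given $d$, $t$, and coordinate with probability at most
$$2\exp\Big(-\frac{n}{2N^2\Lambda^2}\Big)\le2e^{-\Lambda^2\ell R/2}.$$
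Each member is counted in (b) with probability at least $\beta(1-S\theta)\ge\beta/2$. So (b) fails for given $t$ and $y$ with probability at most $e^{-\beta^2n/18}\le e^{-\Lambda^2\ell R/2}$.

**Adaptively determined chains.** Fix the world-0 privatizer randomness of everyone outside the crowd. The sequence $h$ of crowd histograms then determines the whole transcript, and hence the chains.

An outcome of the crowd with histogram sequence $h$ has the same probability in world 0 as under independent runs of the chains determined by $h$. Indeed, both probabilities are the same product of emission probabilities. We may therefore sum the preceding bounds over $h$.

There are at most $(n+1)^{R|\mathcal Y|}$ choices of $h$, at most $n^{R|\mathcal Y|}$ admissible sequences, and $R|\mathcal Y|$ pairs $(t,y)$. The product of these counts is at most $e^{4\ell R/\beta}\le e^{\Lambda\ell R}$. This proves the claim.

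### B.4 Failure Probability

Condition on the whole of a regular world 0. The trial indices remain independent and uniform.

Sample the target's world-1 reports in advance, using the world-0 transcript. Whenever a trial launches a shadow, reveal the shadow's entire future under the world-0 chain. Up to the first failure, this produces the same process as in B.1. We use the filtration generated by the trials in order. Trials that are cancelled by a failure contribute zero to every sum below. Fix a round $t$.

**The request is small.** A trial in round $r<t$ launches a shadow that is still apart from its path in round $t$ with conditional probability at most $n^{-1}\sum_iw^t_{i,r}$. Over all repair trials, these bounds sum to at most $N'\Lambda$ by Lemma 5.1.

By the Chernoff bound, at most $2N'\Lambda$ repair shadows are apart in round $t$, except with probability $e^{-N'\Lambda/3}$. In that case
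$$\|D_t\|_1\le2+4N'\Lambda\le N/\Lambda,$$
so step 2 does not fail.

**Steering nearly cancels the request.** Fix $y\in\mathcal Y$. For a steering trial in round $r\le t$, let $\zeta\in[-1,1]$ be coordinate $y$ of the round-$t$ discrepancy of its shadow. Set $\zeta=0$ if no shadow is launched. Given the earlier trials,
$$\mathbb E\zeta=\frac1n\sum_{i\text{ unused}}x^t_{i,r}(d)(y),\qquad\mathbb E\zeta^2\le\frac1n\sum_iw^t_{i,r}.$$
Here $x^t_{i,r}(d)$ depends only on $d_1,\dots,d_r$, which are already determined.

The total conditional variance is at most $N\Lambda=\Lambda^{11}\ell$. By Freedman's inequality, the sum of the variables $\zeta$ is within $\Lambda^6\ell$ of the sum of their conditional means, except with probability $2e^{-\Lambda\ell/4}$.

Suppose that step 3 of round $t$ is reached. At most $2RN$ members are ever used. By (6) and (3), including them in the conditional means changes the total by at most $N(2RN/n)\Lambda\le1$. Condition (a) holds for all admissible sequences, so it holds for the realized $d_1,\dots,d_t$, padded with zeros. The conditional means therefore sum to within $2$ of
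$$Nd_t(y)/\Lambda=-D_t(y).$$

The histogram difference after step 3 equals $D_t$ plus the discrepancies of all steering shadows. Outside the exceptional events, each of its coordinates is thus at most $\Lambda^6\ell+2$ in absolute value.

**Repair removes the remainder.** Each successful repair reduces the $\ell_1$-distance between the histograms by two. The number of successes required is at most
$$\frac{|\mathcal Y|(\Lambda^6\ell+2)}2\le\frac{\Lambda^6\ell}{\beta}\le\frac{\beta N'}8.$$
While the histograms differ, condition (b) and (3) show that each repair trial succeeds with conditional probability at least $\beta/3-2RN/n\ge\beta/4$. By the Chernoff bound, the $N'$ trials suffice except with probability $e^{-\beta N'/32}$.

**Conclusion.** Sum these bounds over $t$ and $y$, and add the probability that world 0 is irregular. Since $R|\mathcal Y|\le n$ and $\Lambda\ge2^{14}$, the total failure probability is at most
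$$5R|\mathcal Y|\,e^{-\Lambda\ell/4}\le\delta/2.$$
Without failure the two views coincide. Together with (5), this gives, for every event $E$ of the provider's view,
$$\mathbb P_0(E)\le\widetilde{\mathbb P}(E)+\delta/2\le e^\epsilon\,\mathbb P_1(E)+\delta.$$
The ordered pair of target policies was arbitrary. □

## C PROOF OF THEOREM 6.3

Choose prompts $x^+,x^-$ and a set $G\subseteq\mathcal Y$ with
$$\Delta=P_{x^+}(G)-P_{x^-}(G)>0.$$
If users see only the replies of a fixed service, take $G$ to be the preimage of a set of replies. All constants below depend only on $\Delta$.

Group the rounds into $M=\lfloor R/2\rfloor$ steps of two rounds each. For a participant with reports $Y,Y'$ in a step, define
$$Z=\mathbf 1_G(Y)-\mathbf 1_G(Y')\in\{-1,0,1\}.$$
The prompts $(x^+,x^-)$ give $\mathbb EZ=\Delta$. The prompts $(x^-,x^+)$ give the reflected law, and $(x^+,x^+)$ give a symmetric law. The provider can compute the sum of $Z$ over all participants from the two histograms.

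### C.1 The Summary

Let $k=\max\{0,\lfloor(S-2)/4\rfloor\}$ and $L=\lceil4/\Delta\rceil$. Taking $C$ large ensures that $M\ge2Lk^2$ and $M\ge400/\Delta^2$. Call the steps $M-jLk$, for $j=1,\dots,k$, the *doubling steps*.

Each non-target user keeps an integer counter $u\in[-k,k]$, starting from $u_0=0$. In step $l$ it acts as follows.

1. It sends $(x^+,x^-)$ if $u_{l-1}<0$, sends $(x^-,x^+)$ if $u_{l-1}>0$, and sends $(x^+,x^+)$ otherwise.
2. It computes $v_l=2(u_{l-1}+Z_l)$ if $l$ is a doubling step, and $v_l=u_{l-1}+Z_l$ otherwise.
3. It sets $u_l=v_l$ if $|v_l|\le k$. Otherwise it *resets* to $u_l=0$.

For $k\ge1$, storing the counter and the first indicator of the current step requires $2(2k+1)\le S$ states. For $k=0$, the user always sends $x^+$ and needs no memory.

Let $c_l=2^{-j}$, where $j$ is the number of doubling steps before $l$. Then $c_{l+1}v_l=c_l(u_{l-1}+Z_l)$, so
$$\sum_{l=1}^Mc_lZ_l=2^{-k}u_M+\sum_{l:\ \text{reset at }l}c_{l+1}v_l.\tag{7}$$
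Thus the user's noise cancels in the weighted sum, apart from the resets and a small final term.

### C.2 Residual Noise

Put $\varrho=e^{-\Delta^2/4}$ and $B=1+e/(1-\varrho)$. When $u_{l-1}\ne0$, the increment $|u_{l-1}+Z_l|-|u_{l-1}|$ lies in $[-1,1]$ and has conditional mean $-\Delta$. Hoeffding's lemma therefore gives, for $\lambda\in\{\Delta/2,\Delta\}$,
$$\mathbb Ee^{\lambda|u_{l-1}+Z_l|}\le\varrho\,\mathbb Ee^{\lambda|u_{l-1}|}+e.\tag{8}$$
The last term covers the case $u_{l-1}=0$. Resets only reduce the absolute value of the counter.

At every doubling step we have $\mathbb Ee^{\Delta|u_{l-1}+Z_l|}\le B$. For the first doubling step, iterate (8) from $u_0=0$. For each later one, iterate (8) over the preceding $Lk$ steps, starting from $|u|\le k$, and use $\varrho^{Lk}e^{\Delta k}\le1$.

Hence $\mathbb Ee^{\Delta|v_l|/2}\le B$ at every doubling step. Since $\varrho B+e\le B$, inequality (8) with $\lambda=\Delta/2$ extends this bound to all steps. A reset therefore occurs in any given step with probability at most $Be^{-\Delta k/2}$.

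Started from zero at any step, the counter process is symmetric under a change of sign. So (7) has mean zero. Moreover, given the history up to a reset, all later terms on the right side of (7) have conditional mean zero. All cross terms in its square therefore vanish. Since $|v_l|\le2k+2$,
$$\mathbb E\Big(\sum_lc_lZ_l\Big)^2\le k^24^{-k}+M(2k+2)^2Be^{-\Delta k/2}\le C_1Me^{-cS}$$
for suitable constants $C_1\ge1$ and $c>0$.

Pair the pseudo reports across rounds by their indices. Each of the resulting $n_p$ streams contributes a weighted sum with mean zero and variance at most $M$. The total contribution $W$ of all non-target participants thus satisfies
$$\mathbb EW=0,\qquad\mathbb EW^2+M\le C_1MA.\tag{9}$$

### C.3 The Test

The target sends $(x^+,x^-)$ in every step under one input, and $(x^-,x^+)$ in every step under the other. The provider computes the sum of $\sum_lc_lZ_l$ over all participants. This statistic has the law of $W+F$ or $W-F$, where $F$ is independent of $W$. At least half of the weights equal one, so
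$$a:=\mathbb EF\ge\Delta M/2,\qquad\operatorname{Var}F\le M\le a^2/100.$$

By Chebyshev's inequality and (9), testing the sign of the statistic has advantage at least
$$1-\frac{2C_1MA}{a^2}\ge1-\frac{CA}{R}.$$

For the other bound, let $\sigma=\max\{a,\sqrt{\mathbb EW^2}\}$. Let $\psi(z)$ be $z$ clipped to $[-3\sigma,3\sigma]$ and divided by $6\sigma$. The range of $\psi$ has length one. Hence $\mathrm{Adv}\ge\mathbb E\phi(F)$, where
$$\phi(z)=\mathbb E\big[\psi(W+z)-\psi(W-z)\big].$$
The function $\phi$ is odd. Since $\Pr[|W|\le2\sigma]\ge3/4$, for $z\ge0$ we have
$$\frac{\min\{z,\sigma\}}{4\sigma}\le\phi(z)\le\frac z{3\sigma}.$$
Using $\mathbb E|F-a|\le a/10$, we conclude that
$$\mathrm{Adv}\ge\frac{0.9a}{4\sigma}-\frac{0.1a}{3\sigma}\ge\frac a{6\sigma}.$$
By (9), this is at least $c\min\{1,\sqrt{R/A}\}$ for a sufficiently small constant $c$. □

## D DISCUSSION

### D.1 Sampled Replies

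Suppose an honest provider samples each reply $z$ independently from a fixed kernel $K(z\mid y)$ with finite range. Regard the pair $(y,z)$ as the report, restricted to pairs with $K(z\mid y)>0$. Theorem 6.1 then applies with $\beta$ replaced by $\beta$ times the smallest positive entry of $K$. The theorem does not cover a provider that adversarially assigns different replies to identical reports within one round.

### D.2 Context Windows

Suppose a user's prompts depend on its own reports and replies only through the last $w\ge1$ of them. Counting states would give $S=|\mathcal Y|^w$, but Theorem 6.1 holds with $w$ in place of $S$.

To see this, take the last $w$ reports as the state and set $J=12w$. Every reachable state has probability at least $\beta^w$. It is therefore common, and every pilot of level $j>w$ is always steered. The number of states entered the proof only in bounding the mass of uncommon states and the fraction of unsteered pilots.

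### D.3 Limitations

The two theorems match in their dependence on $R$ and $n$, and in the order of the exponent in $S$. They do not determine the constant in that exponent. The constant $180$ has not been optimized, and Theorem 6.1 describes scaling rather than providing a numerical accountant for present-day batch sizes. We leave open whether $\log(1/\beta)$ can be replaced by a function of the local privacy budget alone.
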